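# Completeness results for realizability, counting and ambiguity of sequence graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequence graph of a text records which words occur together in a sliding window of size $w$. It may be directed or undirected, and weighted or unweighted. Khalife, Ponty and Bulteau proved that, for each fixed $w\ge3$, deciding whether a graph comes from a text and counting such texts are NP-hard in three of these four variants. They proved the undirected unweighted variant W[1]-hard in $w$, and left membership in NP open.

We prove that realizability is PSPACE-complete in all four variants when $w$ is part of the input, with $w$ in unary and weights in binary. Hence none of these problems is in NP unless NP = PSPACE. For each fixed $w\ge3$ and each of the three hard variants, we show that realizability is NP-complete and that counting is #P-hard. In the same cases, it is NP-complete to decide whether a given text shares its graph with another text, reversal being disregarded for undirected graphs. Undirected unweighted realizability is XL-complete for the parameter $w$, and L-complete for each fixed $w\ge2$.

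## 1 Introduction

Word embeddings such as GloVe [11], and graph-of-words models of documents [13], see a text through the co-occurrences of its words in a short window. Two texts with the same co-occurrence data cannot be told apart by a model built on those data. One therefore wants to know which data come from a text, how many texts produce them, and whether a particular text is determined by them.

Khalife, Ponty and Bulteau [8] formalized the first two questions and proved hardness results for them. They also constructed digraphs whose shortest realizations have exponential length, and asked whether the problems nevertheless belong to NP. We show that realizability is in NP for constant windows and is PSPACE-hard in general. We also strengthen the hardness of counting, and we treat the third question. Hardness of realizability does not settle that question, since the graph of a given text is always realizable.

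### 1.1 Definitions and problem statement

We call a text a *word* and its elements *letters*. Throughout, $w\ge2$ is the window size, $k=w-1$, and $n$ is the number of vertices of the input graph. A *window* is a factor of length $w$.

**Definition 1.** For a word $x=x_1\cdots x_p$, let $\Pi(x)$ be the matrix with entries
$$\pi_{uv}=|\{(i,j): i<j\le i+k,\ x_i=u,\ x_j=v\}|.$$
The *sequence digraph* $D(x)$ has the letters of $x$ as vertices, and an arc $(u,v)$ of weight $\pi_{uv}$ whenever $\pi_{uv}>0$. The undirected version forgets directions, adds the weights of opposite arcs, and keeps the weights of loops. A *realization* of a graph is a word whose sequence graph is that graph.

As in [8], the four variants are DW (directed, weighted), DU (directed, unweighted), GW (undirected, weighted) and GU (undirected, unweighted). Weights are written in binary unless stated otherwise.

**Problem 1 (Realizable).**
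**Input:** A graph $G$, its weights if any, and $w$.
**Output:** Whether $G$ has a realization.

**Problem 2 (NumRealizations).**
**Input:** As in Problem 1.
**Output:** The number of realizations, possibly $+\infty$.

**Problem 3 (Ambiguous).**
**Input:** A word $x$, and $w$.
**Output:** Whether the graph of $x$ has a realization other than $x$ and, in the undirected variants, other than the reversal of $x$.

A subscript $w$ means that the window size is fixed.

### 1.2 Related work

The closest work is [8], and we know of no later improvement of its bounds. It classifies the case $w=2$, where only counting for GW is hard (#P-hard). For fixed $w\ge3$, it proves Problems 1 and 2 NP-hard for DU, DW and GW, and polynomial for GU. With parameter $w$, it shows that the GU problems are W[1]-hard and in XP.

We reuse three ideas from that paper:

- padding letters and a forced prefix that realizes optional arcs (Section 3.2);
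- two non-adjacent looped vertices that force a clique to appear (Section 4.2);
- an auxiliary graph on short factors (Section 4.3).

Reconstruction from contiguous factors leads instead to Eulerian trails in de Bruijn graphs; see [1] for variants with positional constraints. Our NP certificate for binary weights is the standard Eulerian description of Parikh images of automata [15]. Encoding a truth value by the direction of a path comes from the textbook reduction to Hamiltonian path [16]. Deducing the hardness of finding a second solution from a bijective reduction follows [18].

Our space lower bounds rest on clique reconfiguration [2, 5, 7]. The main difficulty in the weighted case is to prescribe all co-occurrence counts without knowing the reconfiguration sequence, which may be exponentially long.

### 1.3 Paper outline

Section 2 states the results. Section 3 treats DU, DW and GW for constant windows. Section 4 treats windows given in the input, and then GU. Section 5 lists what remains open.

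## 2 Results overview

### 2.1 Constant window size ($w\ge3$)

Call a counting problem *#P-equivalent* if it is #P-hard and solvable in polynomial time with a #P oracle.

**Theorem 1.** *Fix $w\ge3$ and one of the variants DU, DW, GW.*

1. *Realizable$_w$ is NP-complete, with weights in unary or in binary.*
2. *NumRealizations$_w$ is #P-hard. It is #P-equivalent if the weights, when present, are in unary.*
3. *Ambiguous$_w$ is NP-complete.*

The hardness in item 1 is due to [8]. Our reductions give all three lower bounds at once, because they match realizations bijectively with satisfying assignments, up to reversal for GW.

### 2.2 Window size given in the input

**Theorem 2.** *In each of the variants GU, DU, GW and DW, Realizable and NumRealizations are PSPACE-hard, even when $w\le n$. If $w$ is written in unary, Realizable is PSPACE-complete and NumRealizations is computable in polynomial space. For GU and DU this also holds when $w$ is written in binary.*

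As usual, the output tape does not count as working space. Binary weights are essential in the weighted variants: with unary weights, realizations have polynomial length.

The class XL consists of the parameterized problems solvable in space $f(w)\log|I|$ on input $I$, for some computable $f$.

**Theorem 3.** *GU-Realizable and GU-NumRealizations are solvable in space $O(w\log(n+1))$. GU-Realizable is XL-complete for the parameter $w$, under parameterized logspace reductions. For each fixed $w\ge2$, GU-Realizable$_w$ is L-complete under $\mathrm{NC}^1$ reductions.*

**Table 1.** Comparison with [8].

| Problem | Variants | In [8] | Here |
|---|---|---|---|
| Realizable, $w$ in unary | DU, DW, GW | NP-hard | PSPACE-complete |
| Realizable, $w$ in unary | GU | NP-hard (from Clique) | PSPACE-complete |
| Realizable, parameter $w$ | GU | W[1]-hard, in XP | XL-complete |
| Realizable$_w$, $w\ge3$ | GU | in P | L-complete |
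| Realizable$_w$, $w\ge3$ | DU, DW, GW | NP-hard | NP-complete |
| NumRealizations$_w$, $w\ge3$, unary weights | DU, DW, GW | NP-hard | #P-equivalent |
| Ambiguous$_w$, $w\ge3$ | DU, DW, GW | not treated | NP-complete |

## 3 The case of constant window size ($w\ge3$)

In this section $w\ge3$ is fixed, so $k\ge2$.

### 3.1 Upper bounds

A word of length $p\ge w$ over the vertex set $V$ is a walk on $V^k$. Its states are the factors of length $k$, and its $p-k$ steps are the windows. The unweighted graph of the word depends only on the set of steps.

**Lemma 1.** *Let $G$ be unweighted and put $\Lambda=(n^2+1)n^k+k$. If $G$ is realizable, it has a realization of length at most $\Lambda$. Moreover, the following are equivalent:*

1. *$G$ has infinitely many realizations;*
2. *$G$ has a realization longer than $\Lambda$;*
3. *$G$ has a realization with length in $(\Lambda,\Lambda+n^k]$.*

*Proof.* Take a realization longer than $\Lambda$. For each edge of $G$, mark one step that realizes it. At most $n^2$ steps are marked, so some $n^k$ consecutive steps are unmarked. They contain a nonempty closed subwalk. Repeating this subwalk gives infinitely many realizations. Deleting it gives a realization that is shorter by between $1$ and $n^k$ letters. All assertions follow by iterating these two operations. ∎

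**Proposition 1.** *The upper bounds of Theorem 1 hold.*

*Proof.* For DU, Lemma 1 puts realizability in NP. The numbers of realizations of length at most $\Lambda$, and of length at most $\Lambda+n^k$, are #P functions. If they agree, their common value is the number of realizations. Otherwise that number is infinite. A word longer than $\Lambda$ is always ambiguous. Any other word, if ambiguous, has a witness of length at most $\Lambda+n^k$.

In the weighted variants, the total weight of a word of length $p$ depends only on $p$. It increases strictly with $p$ and is at least $p-1$. Hence the input determines $p$. This puts ambiguity in NP, and it puts counting in #P for unary weights.

For binary weights, the case $p<w$ is solved by enumeration. Otherwise a certificate gives the first state $\alpha\in V^k$ and the multiplicity $m_y\le p$ of each step $y\in V^w$. The verifier checks, using degrees and connectivity, that these steps admit an Eulerian trail from $\alpha$. It also checks that every letter is used and that the prescribed weights are those given by
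$$\Pi(\alpha)+\sum_y m_y\bigl(\Pi(y)-\Pi(y_1\cdots y_k)\bigr).$$
This is the matrix of every word spelled by such a trail. ∎

### 3.2 Reduction for directed unweighted graphs (DU)

We consider CNF formulas with at least one clause, in which every variable occurs, no clause is empty, and no clause contains a variable with both signs.

**Lemma 2.** *From such a formula $\varphi$ one can construct in polynomial time a digraph $G$, together with a polynomial-time computable bijection from the satisfying assignments of $\varphi$ to the DU-realizations of $G$.*

*Proof.* Let $\varphi$ have $\nu$ variables and $\mu$ clauses. For clause $j$, create letters $c_j,c'_j$, and call $(c_j,c'_j)$ a *clause arc*.

For each variable $i$ and value $\beta\in\{0,1\}$, define a word $W_i^\beta$ of length $3\mu+1$. Its positions $3j-1$ and $3j$ carry $c_jc'_j$ if giving variable $i$ the value $\beta$ satisfies clause $j$. Every other position carries a new letter of its own. The words $W_i^0$ and $W_i^1$ differ at every position.

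For an assignment $\sigma$, take the word
$$f\,W_1^{\sigma_1}\cdots W_\nu^{\sigma_\nu}\,f'f'',$$
where $f,f',f''$ are new. After each of its letters, insert a *padding block* of $k-1$ new letters, using the same blocks for all $\sigma$. Call the result $R(\sigma)$. The letters of the words $R(\sigma)$ are the *main* letters.

List as $(u_1,v_1),\dots,(u_h,v_h)$ the arcs that belong to some $D(R(\sigma))$, have an endpoint in some $W_i^\beta$, and are not clause arcs. With new letters $e_0,\dots,e_h$, form
$$e_0\,u_1v_1\,e_1\,u_2v_2\,e_2\cdots u_hv_h\,e_h.$$
Insert a new padding block after each position, and put a new letter $y_0$ in front. Call the result $Y$, and call its new letters *auxiliary*. Set
$$x(\sigma)=Y\,R(\sigma),\qquad G=\bigcup_\sigma D(x(\sigma)).$$
Each window depends on at most two variables, so the list of arcs and $G$ are computable in polynomial time. The map $\sigma\mapsto x(\sigma)$ is injective.

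**Claim 1.** *The word $x(\sigma)$ realizes $G$ if and only if $\sigma$ satisfies $\varphi$.*

The word $Y$ and the first $k$ letters of $R(\sigma)$ do not depend on $\sigma$. Neither do the arcs of $D(R(\sigma))$ with no endpoint in any $W_i^\beta$. All remaining arcs, except the clause arcs, are realized in $Y$. Finally, every clause arc belongs to $G$, and $x(\sigma)$ realizes $(c_j,c'_j)$ exactly when $\sigma$ satisfies clause $j$. This proves Claim 1.

**Claim 2.** *Every realization of $G$ is of the form $x(\sigma)$.*

Write $x(\sigma)=y_0\,s_1X_1\cdots s_mX_m$, where the $X_i$ are the padding blocks. Let $A_i$ be the set of the one or two values taken by $s_i$, and let $B_i$ consist of $A_i$ and the letters of $X_i$. We use four properties.

- **(a)** No letter of $A_i$ lies in $X_i$, and $B_i\cap B_{i+1}=\emptyset$. In particular, $G$ has no loop.
- **(b)** The arcs between main letters are exactly the arcs of the digraphs $D(R(\sigma))$.
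- **(c)** An auxiliary letter occurs once in $x(\sigma)$ and has at most one main in-neighbour.
- **(d)** Two letters of the same $A_i$ are not adjacent. Also, no arc leads from a letter of $W_i^\beta$ to the letter at the next position of $W_i^{1-\beta}$.

Properties (a)–(c) follow directly from the construction, since any $k$ consecutive positions contain at most one $s_i$.

For (d), each letter of the words $W_i^\beta$ has a fixed position in them. By (b), an arc between two such letters raises this position by one modulo $3\mu+1$. This gives the first assertion. For the second, a non-clause letter belongs to only one word $W_i^\beta$, and $W_i^0,W_i^1$ differ everywhere. The arc would therefore have to join two clause letters, necessarily $c_j$ and $c'_j$. Both values of the variable would then satisfy clause $j$, which is excluded.

Now let $x$ realize $G$. It begins with $y_0$, which has no in-neighbour. Suppose that $x$ has a prefix $y_0\,a_1X_1\cdots a_iX_i$, with $a_j\in A_j$ and $0\le i<m$. Let $y$ be the last letter of this prefix. The $k$ letters of $f''X_m$ do not occur in $Y$, so they have not yet appeared. Hence at least $k$ letters follow the prefix.

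These next $k$ letters lie in $B_{i+1}$. If $y$ is auxiliary, then $B_{i+1}$ is its out-neighbourhood. If $y$ is main, so is the preceding letter. By (a) and (c), an auxiliary letter cannot directly follow two main letters, so all later letters are main. By (b), the main out-neighbours of $y$ form $B_{i+1}$.

The next $k$ letters are also distinct and pairwise adjacent. By (d), they consist of one letter $a_{i+1}\in A_{i+1}$ and all the letters of $X_{i+1}$. By (a)–(c), no arc leads from a letter of $X_{i+1}$ to $a_{i+1}$ or to an earlier letter of $X_{i+1}$. Their order is therefore $a_{i+1}X_{i+1}$.

By induction, $x$ begins with $y_0\,a_1X_1\cdots a_mX_m$. It ends there, because the last letter has no out-neighbour. Each $(a_i,a_{i+1})$ is an arc, so by (d) the letters chosen for any one variable all come from the same word $W_i^\beta$. This proves Claim 2 and the lemma. ∎

### 3.3 Reduction for weighted graphs (DW and GW)

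**Lemma 3.** *From a formula $\varphi$ as above one can construct in polynomial time a weighted digraph $(G,\Pi)$ with polynomially bounded weights, together with a polynomial-time computable bijection from the satisfying assignments of $\varphi$ to its DW-realizations. The GW-realizations of its undirected version are exactly these words and their reversals, and no DW-realization is the reversal of a DW-realization.*

The proof occupies this subsection.

**From formulas to exact covers.** This step is standard (see also [4]). Write $\varphi$ as a circuit of NAND gates. For each gate $z=\mathrm{NAND}(x,y)$, introduce four new $0/1$ unknowns and the equations
$$t_{00}+t_{01}+t_{10}+t_{11}=1,\quad x+t_{00}+t_{01}=1,\quad y+t_{00}+t_{10}=1,\quad z+t_{11}=1.$$
Add the equation saying that the output equals $1$. The solutions correspond bijectively to the satisfying assignments.

Let $U$ be the set of equations, and associate with each unknown the set of equations containing it. The solutions are the exact covers of $U$ by this indexed family of nonempty sets. Let $d_j\ge1$ be the number of sets containing $j\in U$.

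**From exact covers to orientations of paths.** Build a graph $F$ with an edge $u_jv_j$ for each $j\in U$. For each set $S=\{j_1,\dots,j_r\}$ of the family, add new *private* vertices $g_0,\dots,g_r$ and the edges needed to form the path
$$P_S=g_0\,u_{j_1}v_{j_1}\,g_1\,u_{j_2}v_{j_2}\,g_2\cdots u_{j_r}v_{j_r}\,g_r.$$
An edge is private if it contains a private vertex. Let $P_1,\dots,P_q$ list all the paths $P_S$ and all the private edges, the latter viewed as two-vertex paths. Every $P_t$ is an induced path of $F$.

An *orientation* $\omega$ chooses a direction for each $P_t$. With two new symbols $\triangleright$ and $\diamond$, it defines the segments
$$Q_0=\triangleright,\qquad Q_t=\diamond P_t\quad(1\le t\le q),\qquad Q_{q+1}=\diamond,$$
where $P_t$ is written in the chosen direction. Let $c_\omega(u,v)$ count the factors $uv$ of $Q_0\cdots Q_{q+1}$. Define a target function $c$ by
$$c(\triangleright,\diamond)=c(u_j,v_j)=c(\diamond,u_j)=c(v_j,\diamond)=1,$$
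$$c(v_j,u_j)=c(u_j,\diamond)=c(\diamond,v_j)=d_j-1.$$
Also put $c(g,v)=c(v,g)=1$ whenever $g$ is private and $v$ is either $\diamond$ or a neighbour of $g$ in $F$. All other values are $0$.

**Claim 3.** *The orientations with $c_\omega=c$ correspond bijectively to the exact covers. For every $\omega$, the functions $c_\omega$ and $c$ have the same sum.*

*Proof.* Suppose $c_\omega=c$. Each private edge is traversed once in each direction, so its two-vertex path runs against the path $P_S$ containing it. Since $c(u_j,v_j)=1$, the sets whose paths run forwards form an exact cover, and this cover determines $\omega$.

Conversely, orient the paths in this way from an exact cover. The counts on the edges of $F$ are correct. At each private vertex, exactly one listed path starts and exactly one ends. A chosen set containing $j$ contributes one path starting at $u_j$ and one ending at $v_j$. An unchosen set containing $j$ contributes one path ending at $u_j$ and one starting at $v_j$. Thus $c_\omega=c$.

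Finally, $c_\omega(u,v)+c_\omega(v,u)$ does not depend on $\omega$. It equals $d_j$ on the pairs $\{u_j,v_j\}$, $\{\diamond,u_j\}$ and $\{\diamond,v_j\}$. It equals $2$ on private edges and on the pairs $\{\diamond,g\}$, and $1$ on $\{\triangleright,\diamond\}$. It is zero elsewhere. These are also the values of $c(u,v)+c(v,u)$. ∎

**Construction of the weighted graph.** For each symbol $v$ of $Q_t$, define a *block* $B(t,v)$ of $4k$ letters, indexed by $\ell=0,\dots,4k-1$. Its letter of index $\ell$ is $[v,\ell]$ if $k$ divides $\ell$, and $[t,\ell]$ otherwise. We call $\ell$ the *layer* of the letter.

Replace each symbol of $Q_0\cdots Q_{q+1}$ by its block to obtain a word $x_\omega$. Its length $p\ge12k$ does not depend on $\omega$, and distinct orientations give distinct words.

Call $([u,3k],[v,0])$ a *link*. Its weight in $x_\omega$ is $c_\omega(u,v)$. No other weight depends on $\omega$. Indeed, the set of blocks is fixed. Across a boundary $B(t,u)B(t',v)$, the pairs other than the link depend only on $(t,t',v)$. These triples are always $(t,t,v)$ for $v\in P_t$ and $(t,t+1,\diamond)$ for $0\le t\le q$, once each.

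Let $\Pi$ consist of these common weights, with the links weighted by $c$. Let $G$ be the digraph of the arcs of positive weight. Then $x_\omega$ realizes $(G,\Pi)$ exactly when $c_\omega=c$.

Every arc raises the layer, modulo $4k$, by some $d\in\{1,\dots,k\}$, which we call its *span*. In particular, $G$ has no loops and no opposite arcs. Links have span $k$. By Claim 3, the total weight is that of a word of length $p$, and the arcs of span $k$ have total weight $p-k$.

**Claim 4.** *Up to reversal, every GW-realization $x$ has length $p$ and layers $0,1,2,\dots$ modulo $4k$. It is then a DW-realization.*

*Proof.* The total weight forces the length to be $p$. Define the degree of a letter as the total weight of its incident edges. An occurrence at position $i$ contributes $\min(i-1,k)+\min(p-i,k)\ge k$ to it.

Let $\alpha_1,\dots,\alpha_k$ be the first $k$ letters of $B(0,\triangleright)$, and let $\gamma=[q+1,4k-1]$. The degree of $\alpha_i$ is $k+i-1<2k$. So $\alpha_i$ occurs exactly once, at position $i$ or $p+1-i$. Likewise $\gamma$ has degree $k$ and occurs at one end.

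Reverse $x$ if necessary so that $x_1=\alpha_1$. Then $x_p=\gamma$. The only neighbours of $\alpha_1$ are $\alpha_2,\dots,\alpha_k$ and $[\triangleright,k]$. Hence $x_i=\alpha_i$ for $i\le k$, and $x_{k+1}=[\triangleright,k]$.

In any window, the layers are $k+1$ distinct residues at pairwise cyclic distance at most $k$. Represent them by integers within distance $k$ of one of them. Their differences are at most $2k$, and so equal their cyclic distances modulo $4k$. Thus the layers are consecutive, and the window contains exactly one pair of span $k$.

There are $p-k$ windows, and there are $p-k$ co-occurring pairs of positions whose letters form an edge of span $k$. Each such pair lies in some window. Therefore **no such pair lies in two windows**.

Suppose that $x_1,\dots,x_i$ have layers $0,\dots,i-1$, where $k+1\le i<p$. The layer of $x_{i+1}$ is then $i$ or $i-k-1$. Assume the latter, so that positions $i$ and $i+1$ form a pair of span $k$.

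- If $i+1<p$, then, since $k\ge2$, this pair lies in the windows ending at $i+1$ and at $i+2$. This is impossible.
- If $i+1=p$, then $G$ has an arc from $\gamma$ to $x_i$. But $\gamma$ has no outgoing arc.

So the layer of $x_{i+1}$ is $i$, and the first assertion follows by induction. Every co-occurring pair now appears in the direction of its arc, which gives the second. ∎

A DW-realization is a GW-realization, and it starts with $\alpha_1$, which has no incoming arc. So it has the layers of Claim 4 without reversal, and its reversal is not a DW-realization.

**Claim 5.** *Every DW-realization $x$ is of the form $x_\omega$.*

*Proof.* Cut $x$ into factors with layers $0,\dots,4k-1$. In each factor, the letters of layers $0,k,2k,3k$ are successively joined by arcs that are not links, so they carry the same symbol $v$. Successive letters of the other layers are at distance at most $2\le k$. An arc from layer $\ell$ to a layer $\ell'>\ell$ arises only inside a block, so these letters carry the same index $t$.

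The weight of $([v,0],[t,1])$ is $1$ if $v\in Q_t$, and $0$ otherwise. Hence $x$ is a concatenation of the blocks $B(t,v)$, each used once. The arc $([t,4k-1],[t',1])$ exists only if $t'\in\{t,t+1\}$, so the blocks are sorted by $t$.

For $0\le t\le q$, the arc $([t,4k-1],[\diamond,0])$ has weight $1$. Thus some block of index $t$ is followed by $B(t,\diamond)$ or by $B(t+1,\diamond)$. By induction on $t$, it is followed by the latter: $B(0,\diamond)$ does not exist, and for $t\ge1$ the block $B(t,\diamond)$ already follows a block of index $t-1$.

So each segment of positive index begins with $\diamond$. For $1\le t\le q$, the rest of segment $t$ lists each vertex of $P_t$ once. The links force consecutive vertices to be adjacent in $F$. As $P_t$ is an induced path, this list is one of its two directions. ∎

Claims 3, 4 and 5 prove Lemma 3.

### 3.4 Proof of Theorem 1

Proposition 1 gives the upper bounds. Lemmas 2 and 3 reduce SAT to Realizable$_w$. They also reduce #SAT, which is #P-complete [17], to NumRealizations$_w$. The count is preserved for DU and DW, and doubled for GW.

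For ambiguity, take a CNF formula $\psi$ in variables $\xi_1,\dots,\xi_\nu$. Let $\varphi$ have the clauses $\neg\xi_0\vee C$ for each clause $C$ of $\psi$, and $\xi_0\vee\neg\xi_i$ for $1\le i\le\nu$. The all-zero assignment satisfies $\varphi$, and another satisfying assignment exists exactly when $\psi$ is satisfiable.

Apply Lemma 2 or Lemma 3 to $\varphi$, and compute the realization associated with the all-zero assignment. This word is ambiguous exactly when $\psi$ is satisfiable. ∎

## 4 Complexity and algorithms for unbounded window sizes

### 4.1 Polynomial-space algorithms

**Proposition 2.** *The upper bounds of Theorem 2 hold.*

*Proof.* We describe a deterministic automaton that accepts exactly the realizations. Its state always records the set of letters seen so far.

- In the unweighted variants, it also records the set of pairs realized so far and, for each letter, the distance to its last occurrence, capped at $w$. This takes $O(n^2+n\log w)$ bits.
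- In the weighted variants, it also records the last $k$ letters and the current counts. It rejects as soon as a count exceeds its prescribed value. This takes polynomially many bits when $w$ is in unary.

Transitions and acceptance are computable in polynomial time. Guessing a word letter by letter, and applying Savitch's theorem [14], puts Realizable in PSPACE.

Let $K$ be an exponential upper bound on the number of states. The automaton accepts infinitely many words exactly when it accepts one with length in $[K,2K)$, which can be tested in the same way. Otherwise all accepted words are shorter than $K$. They then correspond bijectively to the accepting computations of a nondeterministic polynomial-space machine that always halts. By Ladner's theorem [9], the number of accepting computations of such a machine is computable in polynomial space. ∎

### 4.2 PSPACE-hardness of the four variants

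An instance of *Clique Reconfiguration* consists of a simple graph $H$ and two cliques $S,T$ of the same size $w$. It is positive if there is a sequence of $w$-cliques from $S$ to $T$ in which consecutive cliques share at least $w-1$ vertices.

This is independent set reconfiguration under token jumping in the complement of $H$. It is PSPACE-complete [5, 7], building on [6], and XL-complete for the parameter $w$ [2]. Instances with $w\le3$ are solvable in logarithmic space by [12], so we assume $w\ge4$.

**Construction.** Let $H$ have $N$ vertices and edge set $E$. The window size is the clique size $w$. Obtain $G$ from $H$ by adding the set of looped vertices
$$Z=\{a,b\}\cup\{z_e:e\in E\}.$$
Join $a$ to the vertices of $S$ and $b$ to the vertices of $T$. Join each $z_e$ to $b$ and to the two ends of $e$.

For the directed variants, replace every edge other than a loop by two opposite arcs. Put $M=4k^2w2^N$, and assign the following weights.

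| Arc | Weight |
|---|---|
| between two vertices of $H$ | $M$ |
| between $Z$ and $H$ | $2kM$ |
| between $b$ and $z_e$ | $k\binom w2$ |
| loop at $a$ or at $z_e$ | $4k^3M$ |
| loop at $b$ | $4k^3M+\binom k2$ |

The weights have $O(N)$ bits, so the construction takes polynomial time. The DU, GW and GU instances arise from this DW instance by forgetting weights, directions, or both. A DW-realization therefore realizes all four instances, and a realization of any of them realizes the GU instance. Two implications remain to be proved.

**Lemma 4.** *If $G$ has a GU-realization, then $(H,S,T)$ is positive.*

*Proof.* The realization contains both $a$ and $b$. After a possible reversal, it has a factor $a\,y\,z$, where $z\in Z\setminus\{a\}$ and $y$ is a word over $V(H)$. Since $a$ and $z$ are not adjacent, $|y|\ge k$.

As $H$ has no loops, every window of $y$ is a $w$-clique. For the same reason, the first $k$ letters of $y$ are distinct elements of $S$, and its last $k$ letters are distinct neighbours of $z$. A vertex $z_e$ has only two neighbours in $H$, while $k\ge3$. Hence $z=b$, and the last $k$ letters belong to $T$.

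List $S$, then the windows of $y$ in order (if any), then $T$. Consecutive members of this list share at least $k$ vertices. ∎

**Lemma 5.** *If $(H,S,T)$ is positive, then the DW instance has a realization.*

*Proof.* Take a shortest sequence $S=C_0,\dots,C_r=T$, so that $r<2^N$. Let $c_0$ be an ordering of $S$. Obtain $c_{i+1}$ from $c_i$ by writing the new vertex in the place of the removed one. Every window of $y=c_0\cdots c_r$ then lists one of the cliques $C_i$, and $|y|\le w2^N$. Write $\overline y$ for the reversal of $y$.

To *insert a word $t$ at $z\in Z$* is to replace a factor $z^k$ by $z^k\,t\,z^k$. Counting pairs by their later position shows that this adds
$$\Pi(z^k\,t\,z^k)-\Pi(z^k)$$
to the weight matrix, whatever the rest of the word is. An insertion also preserves the presence of a factor $(z')^k$, for every $z'\in Z$.

We start from $x=b^k$ and proceed in four steps. After each step, $x$ uses only arcs of the instance and satisfies the following invariant:

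$(\ast)$ *The matrix $\Pi(x)-\Pi(b^k)$ is symmetric, and its entries are multiples of $k$.*

The only nonzero entry of $\Pi(b^k)$ is $\binom k2$, on the loop at $b$.

*Step 1: reach every looped vertex.* Insert at $b$, $k$ times each, the word $\overline y\,a^k\,y$ and the words $z_e^k$ for $e\in E$. Only arcs of the instance occur, since $y$ begins with $S$ and ends with $T$. The inserted words are palindromes, so $(\ast)$ holds. Every $z^k$ with $z\in Z$ is now a factor.

Each arc between $b$ and $z_e$ has weight $k\binom w2$, and later steps do not change it. Since $|E|+1\le2^N$, the current length is at most
$$k+k(2w2^N+2k)+2k^2|E|\le4kw2^N.$$
Every current weight is therefore at most $M$.

*Step 2: fill the arcs of $H$.* Let $e=\{u,v\}\in E$, and let $m_e\le M$ be the current weight of both $(u,v)$ and $(v,u)$. Insert $uv$ and $vu$ at $z_e$, each $M-m_e$ times. One such pair of insertions adds

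- $1$ to each of $(u,v)$ and $(v,u)$;
- $2k-1$ to each of the four arcs between $z_e$ and $\{u,v\}$;
- $2(k-1)^2$ to the loop at $z_e$.

It changes nothing else. As $k$ divides $M-m_e$, the invariant is preserved. Once all edges have been treated, the arcs of $H$ have weight $M$, and the arcs between $Z$ and $H$ have weight at most $2kM$.

*Step 3: fill the arcs between $Z$ and $H$.* Let $z\in Z$ be adjacent to $u\in V(H)$. Inserting $u$ at $z$ adds $k$ to each of $(z,u)$ and $(u,z)$, adds $k(k-1)$ to the loop at $z$, and changes nothing else. By $(\ast)$, at most $2M$ such insertions bring both arcs to exactly $2kM$. Do this for every such pair.

*Step 4: fill the loops.* Each $z\in Z$ has at most $w$ neighbours in $H$. Its loop therefore has weight at most
$$M+2(k-1)^2M+2wk(k-1)M\le4k^3M.$$
Replacing a factor $z^k$ by $z^{k+1}$ adds $k$ to this loop and changes nothing else. By $(\ast)$, repeating this operation brings every loop to exactly its prescribed weight. ∎

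*Proof of Theorem 2.* Lemmas 4 and 5 give PSPACE-hardness of Realizable in all four variants, with $w\le N\le n$. Hardness of NumRealizations follows by testing whether the count is zero. Proposition 2 gives the upper bounds. ∎

### 4.3 Parameterized results for undirected unweighted graphs (GU)

Call a word of length $w$ *admissible* if any two of its positions carry letters joined by an edge of $G$ (a loop, if the letters are equal). A *shift* leads from an admissible word $ut$ to an admissible word $tv$, where $u,v$ are letters. Let $\Gamma$ be the undirected graph of shifts on the admissible words. The following is a version of the criterion in [8].

**Lemma 6.** *A graph $G$ has a GU-realization of length at least $w$ if and only if every vertex lies on an edge and the words of some component of $\Gamma$ together realize all edges. In that case $G$ has infinitely many realizations.*

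*Proof.* The windows of a realization form a walk in $\Gamma$, which proves necessity.

A rotation $ut\to tu$ is a shift. Any shift $ut\to tv$ can be undone by further shifts: rotate $tv$ until it becomes $vt$, shift to $tu$, and rotate until $ut$ is reached. Thus some sequence of shifts visits the whole component, and the word it spells realizes $G$. Further rotations give arbitrarily long realizations. ∎

*Proof of Theorem 3.* The graph $\Gamma$ has at most $n^w$ vertices, and adjacency in it can be tested in space $O(w\log(n+1))$. Undirected reachability is in logarithmic space by Reingold's theorem [12], so reachability in $\Gamma$ can be tested within the same bound.

To check the criterion of Lemma 6, try each vertex of $\Gamma$ as a root. For each edge of $G$, search for an admissible word that realizes it and is reachable from the root. If the criterion holds, the count is infinite. Otherwise, count the realizations of length less than $w$ by enumeration. This gives the space bound.

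The GU instance of Section 4.2 is computable in logarithmic space and preserves the parameter. Hence GU-Realizable is XL-hard.

Finally, fix $w\ge2$. A graph with a loop at every vertex is realizable exactly when it is connected. Necessity is clear. For sufficiency, take a walk through all edges and repeat each of its letters $w$ times. Undirected connectivity is L-hard under $\mathrm{NC}^1$ reductions [3], and therefore so is GU-Realizable$_w$. ∎

## 5 Discussion

The exponentially long realizations found in [8] left open the possibility of shorter certificates of another kind. Theorem 2 rules this out unless NP = PSPACE, even for undirected unweighted graphs. Theorem 1 shows that short certificates do exist for each fixed window. It also shows that, already for $w=3$, it is coNP-complete to decide whether a given text is determined by its directed co-occurrence counts.

We have not determined the exact complexity of DW- and GW-Realizable when both $w$ and the weights are in binary. These problems are PSPACE-hard by Theorem 2, and they lie in NEXP because realizations have at most exponential length. We also leave open whether NumRealizations, with $w$ in the input, is complete for Ladner's class #PSPACE under parsimonious reductions in the variants DU and DW. Finally, our reductions use vocabularies that grow with the instance, and they are worst-case constructions. They do not measure the ambiguity of the natural corpora on which embeddings such as [10, 11] are trained.
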